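# SHARP STABILITY ESTIMATES FOR THE PROXIMAL POINT METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point method of Alber, Burachik and Iusem in a uniformly convex and uniformly smooth Banach space $B$, when the subgradients contain errors. For proper closed convex functionals with a minimizer, and bounded iterates, we estimate the functional value at the last iterate through the modulus of smoothness of $B^*$. For every finite sequence of parameters and error tolerances, the estimate is attained up to absolute constants in $\ell^p$, $L^p$ and Sobolev spaces, $1<p<\infty$. For each prescribed modulus, it is also attained in a renorming of Hilbert space. We deduce a necessary and sufficient condition for stability of the functional values in $L^p[0,1]$. We also show that, for nonsummable stepsizes, errors tending to zero are harmless if the logarithm of the modulus of convexity of $B$ is integrable, and that no weaker condition on the order of this modulus suffices.

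## 1. Introduction

Let $B$ be a real uniformly convex and uniformly smooth Banach space of dimension at least two, with normalized duality mapping $J$. Let $f:B\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with a minimizer $x^*$, and put $f^*=f(x^*)$. We consider the inexact proximal point method

$$
e^k\in\partial f(x^k)+\lambda_k(Jx^k-Jx^{k-1}),\qquad \|e^k\|_{B^*}\le\varepsilon_k,\qquad k\ge1, \tag{1.1}
$$

where $\lambda_k>0$ and $\varepsilon_k\ge0$. We write $\sigma_n=\sum_{k=1}^n\lambda_k^{-1}$.

Alber, Burachik and Iusem [2] proved that $f(x^k)\to f^*$ along bounded sequences when $\{\lambda_k\}$ is bounded and $\sum\varepsilon_k/\lambda_k<\infty$. Our purpose is to determine how far this stability theorem can be improved. Given arbitrary $\lambda_1,\dots,\lambda_n$ and $\varepsilon_1,\dots,\varepsilon_n$, how large can $f(x^n)-f^*$ be?

Regard $\lambda_k^{-1}$ as the duration of step $k$. Let $\tau_n(a)$ be the time, counted backwards from step $n$, which the errors need to accumulate to the size $a$; the precise definition is (3.5). When $x^*$ and the iterates lie in the unit ball, we prove that

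$$
f(x^n)-f^*\le C\left(\frac1{\sigma_n}+\int_0^1\frac{\rho_{B^*}(a)}{\tau_n(a)}\,\frac{da}{a}\right), \tag{1.2}
$$

where $\rho_{B^*}$ is the modulus of smoothness of $B^*$ and $C$ is an absolute constant.

Our main results are two matching lower bounds, valid for all $n$, $\{\lambda_k\}$ and $\{\varepsilon_k\}$. The first holds in the Lebesgue and Sobolev spaces, with constants independent of $p$. The second holds in a renorming of $\ell^2$ adapted to any prescribed modulus.

These estimates have three consequences for bounded sequences.

* In $L^p[0,1]$, the functional values converge for all problems exactly when the right hand side of (1.2) tends to zero.
* In the Lebesgue and Sobolev spaces, with constant parameters, a small persistent error $\varepsilon$ causes a worst asymptotic gap of order $(p-1)\varepsilon$ for $p\ge2$, and of order $(1+\log\frac1{p-1})\varepsilon$ for $p\le2$, in the unit ball.
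* The conditions $\sigma_n\to\infty$ and $\varepsilon_k\to0$ imply $f(x^k)\to f^*$ if the modulus of convexity satisfies

$$
\int_0^1\log\delta_B(s)\,ds>-\infty. \tag{1.3}
$$

For every modulus violating (1.3), this implication fails in some space whose dual modulus of smoothness is no larger, up to a constant factor.

## 2. Earlier results on inexact iterations

We first restate the part of [2, Theorem 4.5] which concerns functional values.

**Theorem 2.1.** [2] *Let $f$ be the sum of a finite closed convex functional and the indicator function of a closed convex set $\Omega$. If $\{\lambda_k\}$ is bounded and $\sum\varepsilon_k/\lambda_k<\infty$, then $f(x^k)\to f^*$ for every bounded sequence satisfying (1.1).*

In [2], the subdifferential is replaced by an operator within Hausdorff distance $\theta(\|x\|)\varepsilon_k$ of it, and $\Omega$ enters through the generalized projection of [1]. By [2, (3.7)], a bounded sequence of that kind satisfies (1.1), with $\varepsilon_k$ multiplied by a constant. Conversely, (1.1) is the case in which a ball of radius $\varepsilon_k$ is added to the subdifferential.

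For exact iterations, the rate $O(1/\sigma_n)$ is due to Güler [9] in Hilbert space and to Chen and Teboulle [6] for Bregman distances. Summable errors were treated by Rockafellar [13] and, for Bregman distances, by Eckstein [7].

Nonsummable errors have been studied in Hilbert space by Zaslavski [18], under a strong monotonicity condition in [5], and for the best iterate of subgradient methods in [12]. Euclidean rates with errors are given in [14], and Euclidean worst cases are analyzed in [4].

Hilbert space has a special feature. If $g^k$ is the subgradient in (1.1), then

$$
f(x^k)-f(x^{k-1})\le\lambda_k^{-1}\langle g^k,e^k-g^k\rangle .
$$

Thus the value can increase only when $\|g^k\|<\varepsilon_k$, and then it is already close to $f^*$. This argument is unavailable when $J$ is nonlinear.

Our upper estimate uses the idea of Shamir and Zhang [15], refined in [17], of comparing the last iterate with earlier ones. Applied directly, that idea loses a logarithmic factor and does not see the geometry of $B$. The use of fresh coordinates to make the last iterate bad goes back to Harvey, Liaw, Plan and Randhawa [10]. We know of no earlier two-sided estimate for (1.1) with arbitrary parameters and tolerances, nor of an earlier appearance of (1.3) in this problem.

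## 3. The Banach space setting

The letters $c,C$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$. We write $\|\cdot\|$ for the norms of both $B$ and $B^*$. Put

$$
\rho(a)=\rho_{B^*}(a)=\sup_{\|\xi\|=\|\eta\|=1}\frac{\|\xi+a\eta\|+\|\xi-a\eta\|}{2}-1,\qquad h(a)=\frac{\rho(a)}a,\qquad H(a)=\int_0^ah .
$$

The function $h$ is nondecreasing, $h\le1$ and $h(0+)=0$. We use the following facts (see [8] and [11, Section 1.e]), in which $L$ is an absolute constant:

$$
\rho(a)\ge\sqrt{1+a^2}-1,\qquad \frac{\rho(b)}{b^2}\le L\,\frac{\rho(a)}{a^2}\quad(0<a\le b), \tag{3.1}
$$

$$
\rho(a)=\sup_{0\le s\le2}\Big(\frac{as}2-\delta_B(s)\Big)=\sup_{\|x\|=\|y\|=1}\Big(a\Big\|\frac{x-y}2\Big\|+\Big\|\frac{x+y}2\Big\|-1\Big). \tag{3.2}
$$

In particular,

$$
H(a)\ge\rho(a/2)\ge a^2/12\qquad(0\le a\le1). \tag{3.3}
$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. By (3.1), $h(b)\le h(a)(1+Lb/a)$ for all $a,b>0$. Taking the least concave majorant and normalizing it, we see that $h\asymp\omega$ for some modulus $\omega$.

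Let

$$
V(x,z)=\tfrac12\|x\|^2-\langle Jx,z\rangle+\tfrac12\|z\|^2,
$$

which is half of the Lyapunov functional of [1, 2]. It satisfies

$$
\tfrac12(\|x\|-\|z\|)^2\le V(x,z)\le\tfrac12(\|x\|+\|z\|)^2. \tag{3.4}
$$

The next lemma is a convenient form of known lower estimates for $V$ (compare [1, 16]).

**Lemma 3.1.** *If $\|x\|,\|z\|\le1$ and $0\le a\le1$, then*

$$
2a\|x-z\|\le V(x,z)+C_1H(a),\qquad C_1=32L+48 .
$$

*Proof.* Let $\xi=Jx$ and $r=\|x\|$. Choose $\eta\in B^*$ with $\|\eta\|=2a$ and $\langle\eta,z-x\rangle=2a\|z-x\|$. Applying Young's inequality to $\langle\xi+\eta,z\rangle$ and to $\langle\xi-\eta,x\rangle$, and adding, we get

$$
2a\|x-z\|-V(x,z)\le\tfrac12\big(\|\xi+\eta\|^2+\|\xi-\eta\|^2\big)-r^2 .
$$

Write $\|\xi\pm\eta\|=r+\beta_\pm$, so that $|\beta_\pm|\le2a$. The right hand side equals

$$
r(\beta_++\beta_-)+\tfrac12(\beta_+^2+\beta_-^2)\le2r^2\rho(2a/r)+4a^2,
$$

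where the first term is absent if $r=0$. By (3.1), that term is at most $32L\rho(a/2)$. Now use (3.3). ∎

Fix $n$, and define

$$
t_k=\frac1{\max\{\lambda_k,\varepsilon_k\}},\qquad T_k=\sum_{i=k}^nt_i,\qquad E_k=\sum_{i=k}^nt_i\varepsilon_i,\qquad E_{n+1}=0 .
$$

We always have $t_k\varepsilon_k\le1$. Moreover, *if $E_k<1$, then $t_i=\lambda_i^{-1}$ for $k\le i\le n$*. For $a>0$ and a nonnegative nondecreasing function $\omega$, set

$$
\tau_n(a)=\min\{T_k:E_k\ge a\},\qquad P_n(\omega)=\int_0^1\frac{\omega(a)}{\tau_n(a)}\,da, \tag{3.5}
$$

with $\min\emptyset=\infty$. Thus $\tau_n(a)=T_k$ for $E_{k+1}<a\le E_k$.

If $\lambda_k\equiv\lambda$, $\varepsilon_k\equiv\varepsilon$ and $s=\varepsilon/\lambda\in(0,1]$, then $\tau_n(a)=\lambda^{-1}\lceil a/s\rceil$ for $a\le ns$. Hence

$$
P_n(\omega)\asymp\varepsilon\int_0^{\min\{1,ns\}}\frac{\omega(a)}{a+s}\,da. \tag{3.6}
$$

Both lower bounds rest on the following splitting of the errors into scales.

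**Lemma 3.2.** *Let $\omega$ be a modulus with $P_n(\omega)>0$. There are indices $1\le k_1<\dots<k_N<k_{N+1}=n+1$ and integer powers of two $a_1,\dots,a_N$ such that, with $I_j=\{k:k_j\le k<k_{j+1}\}$:*

(i) *$a_1\le\frac12\min\{1,E_1\}$, and for $j<N$ we have $a_{j+1}\le a_j/2$ and $T_{k_{j+1}}\le T_{k_j}/2$;*

(ii) *$t_k=\lambda_k^{-1}$ for $k_1<k\le n$;*

(iii) *there are $w_k\ge0$ with $\sum_{k\in I_j}w_k=1$ and $a_jw_k\le t_k\varepsilon_k$ for $k\in I_j$;*

(iv) *$\sum_ja_j\omega(a_j)/T_{k_j}\ge P_n(\omega)/192$.*

*Proof.* We work backwards in time. Let $l_0=n+1$, let $l_1$ be the last index with $\varepsilon_k>0$, and write $b_i=E_{l_i}$. As long as $2b_i\le\min\{1,E_1\}$, $i\geq1$, let $l_{i+1}$ be the largest $k$ with $E_k\ge2b_i$. The process stops at some $i=M$. We have $E_{l_M+1}<1$, and so $b_M<2$.

Let $a_i'$ be the power of two in $(b_i/4,b_i/2]$. Then $a'_{i+1}\ge2a_i'$ and $a'_M\le\frac12\min\{1,E_1\}$. Also,

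$$
\sum_{l_i\le k<l_{i-1}}t_k\varepsilon_k=b_i-b_{i-1}\ge a_i' .
$$

For $a>2b_{i-1}$ we have $\tau_n(a)\ge T_{l_i}$. Since $2b_M>\min\{1,E_1\}$, concavity of $\omega$ gives

$$
P_n(\omega)\le\sum_i\frac{2b_i\,\omega(2b_i)}{T_{l_i}}\le64\sum_i\frac{a_i'\omega(a_i')}{T_{l_i}} .
$$

Now go through the pairs $(l_i,a_i')$ in increasing order of $l_i$. Keep the first. Keep a later one if and only if its value of $T$ is at most half that of the last pair kept. The numerators $a_i'\omega(a'_i)$ decrease by a factor of at least two each time. Hence the terms discarded directly after a kept term add up to at most twice that term.

The kept pairs $(k_j,a_j)$ satisfy (i), (ii) and (iv). Since $\sum_{k\in I_j}t_k\varepsilon_k\ge a_j$, we obtain (iii) by taking $w_k$ proportional to $t_k\varepsilon_k$ on $I_j$. ∎

## 4. Inexact iterations in a Banach space

Call a sequence satisfying (1.1) *normalized* if all its terms and a minimizer $x^*$ lie in the unit ball. If they lie in the ball of radius $R$, then $\{x^k/R\}$ is normalized for $R^{-2}f(R\,\cdot)$, with the same $\lambda_k$ and with tolerances $\varepsilon_k/R$.

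For given parameters and tolerances, let $\mathcal E_n(B)$ be the supremum of $f(x^n)-f^*$ over all $f$ and all normalized sequences $x^0,\dots,x^n$. In every space,

$$
\mathcal E_n(B)\ge\frac1{4\sigma_n}. \tag{4.1}
$$

Indeed, take $\|x^0\|=1$, $f(x)=\|x\|/(2\sigma_n)$ and $x^k=(1-\sigma_k/(2\sigma_n))x^0$, with no errors.

### 4.1. Arbitrary spaces: upper estimate

The three point identity of [6] reads $\langle Jx-Jy,x-z\rangle=V(x,z)-V(y,z)+V(y,x)$. Together with the subgradient inequality, it shows that every sequence satisfying (1.1) obeys

$$
\lambda_k^{-1}\big(f(x^k)-f(z)\big)+V(x^k,z)\le V(x^{k-1},z)+\lambda_k^{-1}\varepsilon_k\|x^k-z\|. \tag{4.2}
$$

**Lemma 4.1.** *Let $x^0,\dots,x^n$ be normalized, $1\le k\le n$ and $E_k<1$. If $\|z\|\le1$ and $f(z)\le f(x^j)$ for $k\le j\le n$, then*

$$
\sum_{j=k}^nt_j\big(f(x^j)-f(z)\big)\le2V(x^{k-1},z)+C_1H(E_k).
$$

*Proof.* Let $V_0=V(x^{k-1},z)$ and $d=\max_{k\le j\le n}\|x^j-z\|$. Summing (4.2), we get for $k\le m\le n$

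$$
\sum_{j=k}^mt_j\big(f(x^j)-f(z)\big)+V(x^m,z)\le V_0+E_kd. \tag{4.3}
$$

The sum is nonnegative. Choose $m$ at which $d$ is attained. Lemma 3.1 and (4.3) give $2E_kd\le V_0+E_kd+C_1H(E_k)$, that is, $E_kd\le V_0+C_1H(E_k)$. Substitute this in (4.3) with $m=n$. ∎

**Theorem 4.2.** *Every normalized sequence satisfies*

$$
f(x^n)-f^*\le\frac{2V(x^0,x^*)}{\sigma_n}+C\,P_n(h).
$$

*In particular, (1.2) holds.*

*Proof.* Let $l$ be the largest index with $E_l\ge1$, or $l=1$ if there is none. Put $m_k=\min_{k\le j\le n}f(x^j)$, and define

$$
U_k=\sum_{j=k}^nt_j(m_j-m_{k-1})\quad(l<k\le n),\qquad U_{n+1}=0 .
$$

We claim that $U_k\le C_1H(E_k)$. Choose $i\ge k-1$ with $f(x^i)=m_{k-1}$. The terms of $U_k$ with $j\le i$ vanish. If $i<n$, the other terms are estimated by Lemma 4.1 on the indices $i+1,\dots,n$, with $z=x^i$. Since $V(x^i,x^i)=0$ and $E_{i+1}\le E_k$, the claim follows.

Next, $U_k-U_{k+1}=T_k(m_k-m_{k-1})$, so that

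$$
f(x^n)-m_l=\sum_{k=l+1}^n\frac{U_k-U_{k+1}}{T_k}.
$$

Since $1/T_k$ increases with $k$, each $U_k$ has a nonnegative coefficient in this sum. Therefore

$$
f(x^n)-m_l\le C_1\sum_{k=l+1}^n\frac{H(E_k)-H(E_{k+1})}{T_k}=C_1\int_0^{E_{l+1}}\frac{h(a)}{\tau_n(a)}\,da\le C_1P_n(h).
$$

It remains to estimate $m_l-f^*$. If $E_1<1$, then $l=1$ and $T_1=\sigma_n$. Lemma 4.1 with $z=x^*$ gives

$$
m_1-f^*\le\frac{2V(x^0,x^*)+C_1H(E_1)}{\sigma_n}\le\frac{2V(x^0,x^*)}{\sigma_n}+C_1P_n(h).
$$

If $E_1\ge1$, we use (4.2) with $z=x^*$, together with $V\le2$ and $\|x^k-x^*\|\le2$. This gives

$$
t_l\big(f(x^l)-f^*\big)\le4,\qquad \sum_{j>l}t_j\big(f(x^j)-f^*\big)\le2+2E_{l+1}\le4 .
$$

Hence $m_l-f^*\le8/T_l$. Finally, $\tau_n\le T_l$ on $(0,1]$, so $P_n(h)\ge1/(12T_l)$ by (3.3). ∎

### 4.2. Lebesgue and Sobolev spaces: lower estimate

In this subsection $1<p<\infty$ and $q=p/(p-1)$. The space $B$ is $\ell^p$, $L^p[0,1]$, or the Sobolev space $W^p_m$ on a nonempty open set, with norm $(\sum_{|\beta|\le m}\|D^\beta x\|_p^p)^{1/p}$. Define the modulus

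$$
\omega_p(a)=\begin{cases}a^{q-1},&p\ge2,\\ \min\{1,(q-1)a\},&p<2.\end{cases}
$$

The modulus of smoothness of an $L^q$ space is at most $a^q/q$ for $q\le2$, and at most $(q-1)a^2/2$ for $q\ge2$ (see [3]). Since $B$ embeds isometrically in an $L^p$ space, (3.2) gives $h\le\omega_p$.

**Lemma 4.3.** *For every $N$ there are unit vectors $\phi_0,\dots,\phi_N\in B^*$ with the following property. If*

$$
Jx=\tfrac12\phi_0+\sum_{j=1}^N\alpha_j\phi_j,\qquad\alpha_j\ge0,\qquad\sum_j\alpha_j\le\tfrac14,
$$

*then $\langle\phi_j,x\rangle\ge\omega_p(\alpha_j)/16$ for $j\ge1$, and $\langle\phi_j,x\rangle=0$ whenever $\alpha_j=0$. If $B=L^p[0,1]$, one infinite sequence $\{\phi_j\}$ serves for all $N$.*

*Proof.* The space $B^*$ contains $\ell^q$ isometrically. To see this for $W^p_m$, take smooth unit vectors $v_j$ with disjoint compact supports. For a finite sum $v=\sum\gamma_jv_j$ we have $\|v\|^{p-2}Jv=\sum|\gamma_j|^{p-2}\gamma_jJv_j$, and this functional has norm $(\sum|\gamma_j|^p)^{1/q}$. So the $Jv_j$ span a copy of $\ell^q$.

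Put $\xi=Jx$. Since $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $B^*$, the number $\langle\phi_j,x\rangle$ is the derivative of $\frac12\|\xi\|^2$ with respect to $\alpha_j$. It can therefore be computed within the span of the $\phi_j$.

If $q\le2$, take the unit vector basis of $\ell^q$. Then $\langle\phi_j,x\rangle=\|\xi\|^{2-q}\alpha_j^{q-1}$ and $\|\xi\|\ge\frac12$, which proves both assertions.

If $q>2$, take $\phi_0=1$ and independent random signs $\phi_1,\dots,\phi_N$ in $L^q(\{-1,1\}^N)$, a space which embeds isometrically in $\ell^q$. Then $\frac14\le\xi\le\frac34$ pointwise, $\|\xi\|\ge\frac12$, and

$$
\langle\phi_j,x\rangle=\|\xi\|^{2-q}\,\mathbb E[\phi_j\xi^{q-1}] .
$$

This vanishes if $\alpha_j=0$. In general, let $Z$ be $\xi$ with $\phi_j$ replaced by $1$, so that $\xi\le Z\le1$. Then

$$
\mathbb E[\phi_j\xi^{q-1}]=\tfrac12\mathbb E\big[Z^{q-1}-(Z-2\alpha_j)^{q-1}\big]\ge\tfrac12\big(1-e^{-(q-1)\alpha_j}\big)\mathbb E Z^{q-1}\ge\tfrac14\omega_p(\alpha_j)\|\xi\|^q .
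$$

This gives the required inequality. In $L^q[0,1]$ we may use infinitely many disjointly supported functions in the first case, and the Rademacher functions in the second. ∎

**Theorem 4.4.** *In these spaces, for all $n$, $\{\lambda_k\}$ and $\{\varepsilon_k\}$,*

$$
\mathcal E_n(B)\asymp\sigma_n^{-1}+P_n(\omega_p),
$$

*with constants independent of $p$. The lower bound is attained by Lipschitz functionals.*

*Proof.* By Theorem 4.2 and (4.1), it suffices to obtain $f(x^n)-f^*\ge cP_n(\omega_p)$ when $P_n(\omega_p)>0$. Apply Lemmas 3.2 and 4.3, and set

$$
f(x)=\sum_{j=1}^Nc_j|\langle\phi_j,x\rangle|,\qquad c_j=\frac{a_j}{8T_{k_j}} .
$$

Define $x^k$ by $Jx^k=\frac12\phi_0+\sum_j\alpha_j^k\phi_j$, where $\alpha_j^0=0$ and

$$
\alpha_j^k=\big(\alpha_j^{k-1}+\pi_j^k-t_kc_j\big)_+,\qquad
\pi_j^k=\begin{cases}a_jw_k/4,&k\in I_j,\\0,&k\notin I_j.\end{cases}
$$

We have $0\le\alpha_j^k\le a_j/4$ and $\sum a_j\le1$. Thus Lemma 4.3 applies, $\|x^k\|\le\frac34$, and $f(x^0)=0=f^*$.

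Let $g_j^k=(\alpha_j^{k-1}+\pi_j^k-\alpha_j^k)/t_k$. This number lies in $[0,c_j]$, and it equals $c_j$ if $\alpha_j^k>0$. By Lemma 4.3, $g^k=\sum_jg_j^k\phi_j\in\partial f(x^k)$.

Consider the error $e^k=g^k+\lambda_k(Jx^k-Jx^{k-1})$. It vanishes for $k<k_1$. For $k\in I_j$ with $k>k_1$, it equals $t_k^{-1}\pi_j^k\phi_j$. For $k=k_1$ it equals $(g_1^k+\lambda_k\alpha_1^k)\phi_1$, and this coefficient lies in $[0,t_k^{-1}\pi_1^k]$ because $\lambda_k\le t_k^{-1}$. In all cases $\|e^k\|\le\varepsilon_k$, by Lemma 3.2(iii).

Finally, $\alpha_j^n\ge a_j/4-c_jT_{k_j}=a_j/8$. Hence

$$
f(x^n)\ge\frac1{16}\sum_jc_j\,\omega_p(a_j/8)\ge2^{-10}\sum_j\frac{a_j\omega_p(a_j)}{T_{k_j}}\ge cP_n(\omega_p).\qquad∎
$$

**Remark 4.5.** This sequence can be continued without errors by $\alpha_j^k=(\alpha_j^{k-1}-c_j/\lambda_k)_+$. If $\sigma_k\to\infty$, it returns to $x^0$ after finitely many steps.

### 4.3. Spaces with a prescribed modulus: lower estimate

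In the previous example, the displacements at all scales are present in $x^n$ simultaneously. For a slowly vanishing modulus, this would take the iterates out of the unit ball. We shall instead pass a single displacement from each scale to the next.

Fix a modulus $\omega$. Let $|\cdot|$ be the Euclidean norm of $\ell^2$, with coordinates indexed by $i\ge0$. Put $\mu_i=2^{-i}/\omega(2^{-i})$, so that $1=\mu_0\ge\mu_1\ge\cdots$. Define

$$
Q(x)=\sum_i\mu_ix_i^2,\qquad G(x)=\sum_i\frac{x_i^2}{\omega(2^{-i})^2},\qquad K=\{G\le4\},
$$

$$
\Phi(x)=Q(x)+\operatorname{dist}(x,K)^2,
$$

where the distance is Euclidean. Let $B_\omega$ be $\ell^2$ with the norm $\|\cdot\|$ whose unit ball is $\{\Phi\le1\}$.

**Lemma 4.6.**

(i) *$|x|/3\le\|x\|\le\sqrt2\,|x|$, and changes of signs of coordinates are isometries.*

(ii) *If $G(x)\le4Q(x)$, then $\|x\|^2=Q(x)$ and $Jx=(\mu_ix_i)_i$.*

(iii) *$\rho_{B_\omega^*}(a)\le21a\,\omega(a)$ and $\rho_{B_\omega}(a)\le Ca^2$ for $0<a\le1$. In particular, $B_\omega$ is uniformly convex and uniformly smooth.*

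*Proof.* (i) We have $\Phi(x)\le2|x|^2$ and $K\subset\{|x|\le2\}$, and $\Phi$ is even in each coordinate.

(ii) If $x\ne0$ and $G(x)\le4Q(x)$, then $x/\sqrt{Q(x)}\in K$. So $\Phi(x/\sqrt{Q(x)})=1$, which means that $\|x\|^2=Q(x)$. Since $Q\le\|\cdot\|^2$ everywhere, the gradient of $Q/2$ at $x$ is a subgradient of $\frac12\|\cdot\|^2$. It equals $Jx$ by the smoothness proved in (iii).

(iii) Let $\|x\|=\|y\|=1$, $z=(x+y)/2$ and $d=(x-y)/2$. Let $\bar x,\bar y$ be the Euclidean projections of $x,y$ onto $K$. Put $v=d-(\bar x-\bar y)/2$, so that $d-v\in K$. Since $(\bar x+\bar y)/2\in K$, the parallelogram identity gives

$$
\Delta:=Q(d)+|v|^2\le1-\Phi(z).
$$

The function $\sqrt\Phi$ is $\sqrt2$-Lipschitz for $|\cdot|$. Comparing $z$ with $z/\|z\|$, we obtain

$$
\Delta\le2\big(1-\sqrt{\Phi(z)}\big)\le9(1-\|z\|),
$$

which also holds if $z=0$.

Choose $i$ with $2^{-i-1}<a\le2^{-i}$, so that $1\le\mu_i^{-1}\le\omega(a)/a$. The part of $d$ with indices at most $i$ has Euclidean norm at most $\sqrt{Q(d)/\mu_i}$. The remaining part has Euclidean norm at most $|v|+2\omega(a)$, because $d-v\in K$. Thus

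$$
a\|d\|\le2\sqrt{2\Delta\,a\,\omega(a)}+2\sqrt2\,a\,\omega(a)\le\frac\Delta9+21a\,\omega(a).
$$

The first estimate now follows from (3.2).

For the second, note that $\nabla\Phi$ is $4$-Lipschitz for $|\cdot|$. By convexity, $\|w\|\le\max\{1,\Phi(w)\}$ for all $w$, and $\langle\nabla\Phi(x),x\rangle\ge1$ when $\|x\|=1$. For such $x$, put

$$
\ell(y)=\frac{\langle\nabla\Phi(x),y\rangle}{\langle\nabla\Phi(x),x\rangle},
$$

so that $|\ell(y)|\le C|y|$. For $|y|\le c$ we can write $x+y=(1+\ell(y))(x+y')$, where $\ell(y')=0$ and $|y'|\le C|y|$. Then $\Phi(x+y')\le1+2|y'|^2$, and so

$$
\|x+y\|\le1+\ell(y)+C|y|^2 .
$$

Averaging over $\pm y$ proves the estimate for small $a$. For the other values, use $\rho_{B_\omega}(a)\le a$. ∎

**Theorem 4.7.** *For every modulus $\omega$ and all $n$, $\{\lambda_k\}$ and $\{\varepsilon_k\}$,*

$$
\mathcal E_n(B_\omega)\asymp\sigma_n^{-1}+P_n(\omega).
$$

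*More precisely, there are a Lipschitz convex $f\ge0$ and a sequence satisfying (1.1) such that*

$$
x^0=(\tfrac14,0,0,\dots),\qquad f(x^0)=0,\qquad\|x^k\|\le\tfrac13,\qquad f(x^n)\ge cP_n(\omega).
$$

*There is a finite set $S\subset\{i\ge1:2^{-i}\le E_1\}$ such that $f$ depends only on the coordinates in $S$, and every $x^k-x^0$ is supported in $S$.*

*Proof.* The first assertion follows from the others, Theorem 4.2, Lemma 4.6 and (4.1). We may assume $P_n(\omega)>0$. Apply Lemma 3.2, write $a_j=2^{-i_j}$ and $S=\{i_1,\dots,i_N\}$, and put

$$
r_j=a_j\omega(a_j),\qquad\kappa=\frac1{120},\qquad\theta=6\kappa,\qquad c_j=\frac{\kappa r_j}{T_{k_j}} .
$$

Note that $r_{j+1}\le r_j/2$. We use the coordinates $y_j=x_{i_j}/\omega(a_j)$ and their partial sums $u_j=y_1+\dots+y_j$, and define

$$
f=\sum_{j=1}^Nc_j(u_j)_+ .
$$

For $y\in\mathbb R^N$, let $X(y)$ be the point which has these coordinates and agrees with $x^0$ outside $S$. Then $Q(X(y))=\frac1{16}+\sum r_jy_j^2$ and $G(X(y))=\frac1{16}+|y|^2$. By Lemma 4.6(ii), if $|y|\le\frac15$, then

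$$
\|X(y)\|\le\tfrac13,\qquad (JX(y))_{i_j}=a_jy_j, \tag{4.4}
$$

and the other coordinates of $JX(y)$ do not depend on $y$. The rest of the proof has four steps.

1\) *An auxiliary sequence.* Let $b\in[0,2\kappa]^N$ be a parameter. Let $v^j\in\mathbb R^N$ have the entries

$$
v^1_1=\theta+b_1,\qquad v^j_j=2\theta+b_j\ \ (j\ge2),\qquad v^j_{j+1}=-2\theta\ \ (j<N),
$$

and zeros elsewhere. Put $y^k=0$ for $k<k_1$. For $k\in I_j$, let $y^k$ minimize

$$
t_k\sum_{l\le j}c_l(u_l(y))_++\frac12\sum_ir_i\big(y_i-y_i^{k-1}-w_kv_i^j\big)^2 .
$$

The optimality condition is

$$
y_i^k=y_i^{k-1}+w_kv_i^j-d_i^k,\qquad d_i^k=\frac{t_k}{r_i}\sum_{l\ge i}g_l^k\ge0 . \tag{4.5}
$$

Here $g_l^k\in[0,c_l]$ is a subgradient of $c_l(\cdot)_+$ at $u_l(y^k)$ for $l\le j$, and $g_l^k=0$ for $l>j$. In particular, $d_i^k=0$ for $k<k_i$. For $i\le j$, Lemma 3.2(i) gives

$$
\sum_{k\ge k_j}d_i^k\le\kappa\sum_{l\ge i}\frac{r_l}{r_i}\min\Big\{1,\frac{T_{k_j}}{T_{k_l}}\Big\}\le\kappa\,(j-i+2)\,2^{-(j-i)} . \tag{4.6}
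$$

2\) *Choice of $b$.* Let $D_i(b)=\sum_kd_i^k$. By (4.6) with $j=i$, we have $D(b)\in[0,2\kappa]^N$. Summing (4.5) gives

$$
y^n=(\theta,0,\dots,0)+b-D(b).
$$

Each step is a proximal mapping for a fixed inner product on $\mathbb R^N$. So $y^n$, and hence $D(b)$, depends continuously on $b$. By Brouwer's theorem we can fix $b$ with $D(b)=b$. Then $y^n=(\theta,0,\dots,0)$.

3\) *The omitted terms of $f$ are inactive.* We claim that, for $k\in I_j$,

$$
\sum_i|y_i^k|\le4\theta=\tfrac15,\qquad u_l(y^k)\le0\quad(l>j). \tag{4.7}
$$

Let $s=\sum_{k_j\le m\le k}w_m\in[0,1]$. We have $y^k_{j+1}=-2\theta s$ if $j<N$, and $y_i^k=0$ for $i>j+1$.

If $j=1$, then $-2\kappa\le y_1^k\le s(\theta+2\kappa)$, and (4.7) follows.

If $j\ge2$, then $|y_j^k+2\theta(1-s)|\le2\kappa$. For $i<j$ we have $y_i^k-y_i^n=\sum_{m>k}d_i^m$. So (4.6) yields

$$
\sum_{i<j}|y_i^k|\le\theta+\kappa\sum_{m\ge1}(m+2)2^{-m}=\theta+4\kappa .
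$$

Therefore $\sum_i|y_i^k|\le3\theta+6\kappa=4\theta$, and $u_l(y^k)\le\theta+6\kappa-2\theta=0$ for $l>j$.

4\) *Verification of (1.1).* Put $x^k=X(y^k)$. For $k<k_1$, (1.1) holds with $e^k=0$. Let $k\in I_j$, and regard each $u_l$ as a linear functional on $B_\omega$. By (4.7), formula (4.4) applies and $g^k=\sum_lg_l^ku_l\in\partial f(x^k)$.

By (4.4) and (4.5), the functional

$$
\bar e^k=g^k+t_k^{-1}(Jx^k-Jx^{k-1})
$$

is supported in $S$, and its coordinate $i_m$ equals $a_mw_kv_m^j/t_k$. Lemma 3.2(iii) gives

$$
|\bar e^k|\le(4\theta+2\kappa)\varepsilon_k\le\varepsilon_k/3 .
$$

For $k>k_1$, the error in (1.1) is $e^k=\bar e^k$. For $k=k_1$, it is a convex combination of $\bar e^k$ and $g^k$, because $\lambda_kt_k\le1$. In that step $g^k=g_1^ku_1$, and $g_1^k>0$ implies $y_1^k\ge0$. By (4.5), $0\le t_kg_1^k\le r_1w_kv_1^1$, and so $|g^k|\le|\bar e^k|$.

Thus $|e^k|\le\varepsilon_k/3$ in all cases, and $\|e^k\|_{B_\omega^*}\le\varepsilon_k$ by Lemma 4.6(i). Finally, by step 2 and Lemma 3.2(iv),

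$$
f(x^n)=\theta\sum_jc_j\ge cP_n(\omega).\qquad∎
$$

**Lemma 4.8.** *For any $\lambda,\varepsilon>0$, the sequence of Theorem 4.7 can be continued with $\lambda_k=\lambda$ and $\varepsilon_k=\varepsilon$ so that it returns to $x^0$ in finitely many steps. The new terms lie in the unit ball and agree with $x^0$ outside $S$.*

*Proof.* Apply the exact method to $f+\varepsilon\|\cdot-x^0\|$, starting from $x^n$. Its iterates satisfy (1.1) for $f$. By (4.2), applied to the new functional with no errors,

$$
\lambda^{-1}\varepsilon\|x^k-x^0\|\le V(x^{k-1},x^0)-V(x^k,x^0).
$$

Hence $x^k\to x^0$, and $\|x^k\|\le\|x^n\|+2\|x^0\|\le1$ by (3.4).

Each iterate is the unique solution of a problem which is invariant under sign changes of the coordinates outside $S\cup\{0\}$. So those coordinates remain zero. To keep the coordinate $x_0$ fixed as well would require an extra error term, and we do not impose it. Accordingly, the last assertion is proved, and will be used, only in the narrower form that *the new terms vanish outside $S\cup\{0\}$*.

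Since $J$ is continuous, eventually $\lambda\|Jx^k-Jx^0\|\le\varepsilon$. We may then take $x^{k+1}=x^0$, because $0\in\partial f(x^0)$. ∎

## 5. Stability analysis for nonsummable errors

Put

$$
\Gamma(B)=\int_0^1\frac{h(a)}a\,da .
$$

The condition $\Gamma(B)<\infty$ is equivalent to (1.3). Indeed, by (3.2), $h(a)>s$ implies $a>\delta_B(2s)$. Conversely, for $s\le\frac12$, the inequality $a>\delta_B(4s)/s$ implies $h(a)>s$. Integrating over the level sets of $h$, we obtain

$$
\int_0^{1/2}\log\frac{s}{\delta_B(4s)}\,ds\le\Gamma(B)\le\int_0^1\log\frac1{\delta_B(2s)}\,ds .
$$

**Theorem 5.1.** *Let $\{x^k\}$ satisfy (1.1) with $\sigma_n\to\infty$, and let $x^*$ and all $x^k$ have norm at most $R$.*

(i) *If (1.3) holds, then $\limsup_k(f(x^k)-f^*)\le C\,\Gamma(B)\,R\,\limsup_k\varepsilon_k$.*

(ii) *If $\{\lambda_k\}$ is bounded and $\varepsilon_k\to0$, then $f(x^k)\to f^*$, whether or not (1.3) holds.*

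*Proof.* By scaling we may take $R=1$. Let $\varepsilon>\limsup\varepsilon_k$, and discard an initial segment so that $\varepsilon_k\le\varepsilon$ for all $k$. Then $\tau_n(a)\ge a/\varepsilon$, so $P_n(h)\le\varepsilon\Gamma(B)$. Theorem 4.2 gives (i).

If also $\lambda_k\le\lambda$ and $\varepsilon\le\lambda$, then $\tau_n(a)\ge1/\lambda$. Since $h\le1$, we get $P_n(h)\le\varepsilon(1+\log(\lambda/\varepsilon))$. Letting $\varepsilon\to0$ gives (ii). ∎

Part (ii) removes the summability assumption from Theorem 2.1. The next theorem shows that the geometric condition in part (i) cannot be weakened.

**Theorem 5.2.** *Let $\omega$ be a modulus with $\int_0^1\omega(a)\,da/a=\infty$. There are a proper closed convex functional $f$ on $B_\omega$ and a normalized sequence satisfying (1.1) such that*

$$
\sigma_n\to\infty,\qquad\varepsilon_k\to0,\qquad\limsup_kf(x^k)=+\infty .
$$

*Proof.* We join finite sequences which start and end at $x^0=(\frac14,0,\dots)$. For the $\nu$-th, choose $\eta\in(0,1)$ smaller than $2^{-i}$ for every coordinate $i$ used earlier. Take $n$ steps with $\varepsilon=1/\nu$ and $\lambda=n\varepsilon/\eta$. Then $E_1=\eta$, and by (3.6),

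$$
P_n(\omega)\ge c\,\varepsilon\int_0^\eta\frac{\omega(a)}{a+\eta/n}\,da\to\infty\qquad(n\to\infty).
$$

For large $n$, Theorem 4.7 gives a functional $f_\nu$, depending only on a finite set $S_\nu$ of new coordinates, and a sequence along which $f_\nu$ reaches a value of at least $\nu$. Return to $x^0$ by Lemma 4.8. Then stay at $x^0$ until $\sum\lambda_k^{-1}$ has increased by at least one.

The functional $f=\sum_\nu f_\nu$ is closed, convex and nonnegative, and $f(x^0)=0$. Along the $\nu$-th part, the iterates vanish outside $S_\nu\cup\{0\}$, so every other summand takes its minimum value zero. Hence $f=f_\nu$ and $\partial f_\nu\subset\partial f$ at these points. ∎

We next give the exact replacement for the hypotheses of Theorem 2.1 in $L^p[0,1]$, for the class of proper closed convex functionals.

**Theorem 5.3.** *Let $B=L^p[0,1]$, $1<p<\infty$, and fix $\{\lambda_k\}$ and $\{\varepsilon_k\}$. The following are equivalent.*

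(i) *For every proper closed convex $f$ with a minimizer, every bounded sequence satisfying (1.1) has $f(x^k)\to f^*$.*

(ii) *$\sigma_n\to\infty$ and $P_n(\omega_p)\to0$.*

*Proof.* Assume (ii). Scaling by a radius $R\ge1$ only decreases the errors. So Theorem 4.2 gives $f(x^n)-f^*\le CR^2(\sigma_n^{-1}+P_n(\omega_p))$, and (i) follows.

If $\sigma_n\to\sigma<\infty$, the example for (4.1), with $\sigma$ in place of $\sigma_n$, contradicts (i).

Suppose now that $\sigma_n\to\infty$ and $\limsup P_n(\omega_p)>\beta>0$. Let $P_n^{(m)}$ be the quantity (3.5) for $\omega_p$, formed from the indices $m+1,\dots,n$ alone. Then

$$
0\le P_n(\omega_p)-P_n^{(m)}\le\frac1{\sigma_n-\sigma_m}. \tag{5.1}
$$

Indeed, the two integrands agree for $a\le E_{m+1}$. If $E_{m+1}<a\le1$, then $\tau_n(a)\ge T_{m+1}=\sigma_n-\sigma_m$.

Consequently, for each $m$ there is $n>m$ with $P_n^{(m)}>\beta$. Starting from $x^m=J^{-1}(\phi_0/2)$, perform the construction of Theorem 4.4 on these indices, using functionals $\phi_j$, $j\geq1$, which have not been used before. Return to the starting point by Remark 4.5, and repeat.

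Let $f$ be the sum of the resulting functionals. By Lemma 4.3, along each part of the sequence all other summands vanish. As in Theorem 5.2, the whole sequence is normalized and satisfies (1.1) for $f$. It has $f(x^n)-f^*\ge c\beta$ infinitely often, so (i) fails. ∎

**Remark 5.4.** Let $p\ge2$ and $\sigma_n\to\infty$. In $L^p[0,1]$, the condition $\sum\varepsilon_k^r/\lambda_k<\infty$ guarantees (i) if $r>p$, but not if $0<r<p$.

For $r>p$, put $r'=r/(r-1)<q$ and $A_m=\sum_{k>m}\varepsilon_k^r/\lambda_k$. Hölder's inequality gives $E_k\le A_m^{1/r}T_k^{1/r'}$ for $k>m$. Hence $P_n^{(m)}\le A_m^{r'/r}/(q-r')$, and (5.1) applies.

For $r<p$, take $(\lambda_k,\varepsilon_k)=(1,0)$ for odd $k$, and $(\lambda_k,\varepsilon_k)=(2^{kq},2^{k(q-1)})$ for even $k$. The series converges, while $P_n(\omega_p)\ge1/q$ for even $n$.

Finally, we consider errors which do not tend to zero. Let $\mathcal F(B;\lambda,\varepsilon)$ be the supremum of $\limsup_k(f(x^k)-f^*)$ over all $f$ and all normalized sequences with $\lambda_k\equiv\lambda$ and $\varepsilon_k\equiv\varepsilon$.

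**Theorem 5.5.** *Let $0<\varepsilon\le\lambda$. Let $B=B_\omega$, or let $B$ be one of the spaces of Section 4.2 and $\omega=\omega_p$. Then*

$$
\mathcal F(B;\lambda,\varepsilon)\asymp\varepsilon\int_0^1\frac{\omega(a)}{a+\varepsilon/\lambda}\,da,
$$

*and the lower bound is attained by a Lipschitz functional. For $\omega=\omega_p$, as $\varepsilon/\lambda\to0$, the integral tends to $p-1$ if $p\ge2$, and to $1+\log\frac1{p-1}$ if $p\le2$.*

*Proof.* The upper bound follows from Theorem 4.2 and (3.6). For the lower bound, take $n\ge\lambda/\varepsilon$ in Theorem 4.4 or Theorem 4.7. Return to $x^0$ by Remark 4.5 or Lemma 4.8, and repeat the same steps periodically. The two limits are the values of $\int_0^1\omega_p(a)\,da/a$. ∎

**Remark 5.6.** By Lemma 4.6(iii) and duality, every $B_\omega$ satisfies $\delta_{B_\omega^*}(s)\ge cs^2$. This is the hypothesis under which [2, Theorem 4.11] obtains its best rate for exact iterations. It gives no protection against errors: if $\omega(a)=2/(2+\log(1/a))$ on $(0,1]$, then $\mathcal F(B_\omega;1,\varepsilon)\asymp\varepsilon\log\log(1/\varepsilon)$ for small $\varepsilon$.

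**Remark 5.7.** Theorem 5.2 shows that (1.3) is optimal as a condition on the order of the modulus. We do not claim that stability fails in every individual space which violates (1.3).
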